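\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\OUE}{\mathrm{OUE}}

\title{Short proofs of regret bounds in tabular RL\\ under local differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$ episodes of length $H$ in a time-homogeneous MDP with $S$ states
and $A$ actions, observed through an $\epsilon$-locally differentially private
channel. Richard (2026) determined the minimax regret for $H=1$ up to a factor
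$\sqrt{\log A}$. For $H>1$, small $\epsilon$ and large $K$, Richard placed it
between $\Omega(HS\sqrt{AK}/\epsilon)$ and $\tilde O(H^2S^2\sqrt{AK}/\epsilon)$.
We give short elementary proofs of these results, for every $\epsilon>0$ and with
equal or better constants. The upper bound for $H>1$ follows from one Hoeffding
bound, one coupling and a harmonic sum. Both privacy regimes of the lower bound
follow from one pointwise comparison of message densities, with no appeal to
contraction theorems. A variant of the argument for $H=1$ removes the factor
$\sqrt{\log A}$.
\end{abstract}

\section{Introduction}

In \emph{reinforcement learning} (RL), a \emph{decision-maker} improves a policy
by watching what happens when the policy is used. If the policy recommends
products or treatments, each episode is a record of one \emph{user}, who may wish
to keep it secret. \emph{Local differential privacy} (LDP)~\cite{djw} lets the
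user release only a random message whose law depends weakly on the episode.

Richard~\cite{richard} recently improved the known bounds on what this
restriction costs in tabular problems. That paper has four results: nearly
matching lower and upper bounds for contextual bandits ($H=1$), and a lower and
an upper bound for longer episodes. Our aim is to make these results easy to
verify.

\paragraph{Our contributions}
We reprove all four results and keep their numbering. Their proofs, in
Appendices~\ref{app:lb}--\ref{app:rl}, use only Hoeffding's lemma and textbook
properties of the Kullback--Leibler divergence.

For $H=1$, the lower bound of~\cite{richard} runs a change of measure twice, once
with each of two contraction theorems of~\cite{az}. We prove
Theorem~\ref{thm:lb} in one pass from the definition of LDP. For the upper bound,
Theorem~\ref{thm:ub}, we encode losses in place of rewards. This small change
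removes forced exploration and a case distinction on the learning rate.

The largest saving is in the upper bound for $H>1$, Theorem~\ref{thm:rl}. Its
original proof uses three applications of Freedman's inequality, a two-case
verification of confidence sets, three backward inductions, and a count of visits
within episodes. Two observations make these steps unnecessary. First, each user
reports on one random step, and the whole analysis can be written in terms of
these $K$ sampled steps. Second, the private counts can be normalized so that the
estimated kernel lies \emph{below} the true one in every entry. The estimated MDP
is then the true MDP interrupted at a random time, which gives both optimism and
the cost of optimism.

Our upper bounds use slightly simpler algorithms than those of~\cite{richard}.
Proposition~\ref{prop:orig} recovers the guarantees of the original algorithms as
well.

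\section{Related Work}

Regret minimization in tabular RL under LDP was studied by Garcelon et
al.~\cite{garcelon}. The work closest to ours is~\cite{richard}, which contains
the only earlier proofs of these results that we know. We take from it the hard
instances, the reduction in Corollary~\ref{cor:lb}, and the design of the
protocols: send a deterministic policy, binarize the reward, sample one step, and
apply the unary encoding of~\cite{wang}. The final summation in
Theorem~\ref{thm:rl} is also a simpler form of the one in~\cite{richard}.
Yang~\cite{yang} has since proved a lower bound of order $H^2S\sqrt K/\epsilon$
for non-interactive mechanisms, when $A=2$, $\epsilon\le1$ and $H,S,K$ are
suitably large. That paper quotes the bounds of~\cite{richard} without reproving
them.

Optimism through a fictitious rewarding state is used in R-max~\cite{rmax}, and
Szita and L\H{o}rincz~\cite{szita} obtain it by adding fictitious visits to such
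a state. Lowering each estimated transition probability and redirecting the
missing mass appears in~\cite{cohen,bastani}. Our coupling is a one-sided form of
the simulation lemma~\cite{kearns}. In these works the visit counts are observed.
Under LDP they are hidden, and what we add is a normalization that keeps the
entrywise domination without knowing them.

For the lower bound, the change of measure is that of Auer et al.~\cite{auer}.
Bounding the output densities of a private channel pointwise is a standard
technique in private estimation~\cite{djw,barnes,acharya}. The loss-based
analysis of Exp3 is classical~\cite[Theorem~3.1]{bubeck}, as is the use of a
square-root potential to remove its logarithm~\cite{audibert,zimmert}.

\section{Episodic Tabular RL under LDP}\label{sec:setting}

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, $\Bcal(x)$ for the Bernoulli law
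of mean $x$, and $\mathbf e_i$ for a standard basis vector. Throughout,
$\epsilon>0$, $A\ge2$, and
\[
q=\frac1{e^\epsilon+1},\qquad
\Upsilon=\frac{e^\epsilon+1}{e^\epsilon-1},\qquad
D=\max(1,Sq).
\]
The bandit rate of~\cite{richard} is
\[
\Psi=\Upsilon\sqrt{SAKD}
=\frac{\sqrt{\max(S,e^\epsilon+1)\,SAK\,(e^\epsilon+1)}}{e^\epsilon-1}.
\]

\paragraph{Episodes, values and regret}
An instance has states $[S]$, actions $[A]$, a transition kernel $P$, rewards in
$[0,1]$ with means $r(s,a)$, and arbitrary initial distributions
$\rho^1,\dots,\rho^K$ fixed in advance. The reward and the next state are
independent given the current state and action. User $k$ starts at
$s^k_1\sim\rho^k$ and follows a Markov policy $\pi^k=(\pi^k_h)_{h\in[H]}$,
producing states $s^k_h$, actions $a^k_h$ and rewards $R^k_h$. Let $V^\pi(s)$ be
the expected total reward of $\pi$ started at $s$, and let $V^*=\max_\pi V^\pi$.
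The regret is
\[
\Rcal=\EE\sum_{k=1}^K\big(V^*(s^k_1)-V^{\pi^k}(s^k_1)\big).
\]

\paragraph{Private interaction}
A channel $Q$ is $\epsilon$-LDP if $Q(E\mid\tau)\le e^\epsilon Q(E\mid\tau')$ for
all trajectories $\tau,\tau'$ and all measurable $E$. User $k$ passes the
trajectory through such a channel and releases the output $M^k$. The algorithm
computes $\pi^k$ from the \emph{history}, which consists of its own random seed
and $M^1,\dots,M^{k-1}$. The mechanism is \emph{non-interactive} if one fixed
channel serves all users, and \emph{sequentially interactive} if the channel may
depend on the history. Our upper bounds use the first kind, and our lower bounds
allow the second.

\paragraph{Optimized unary encoding}
For $v\in\{0,\mathbf e_1,\dots,\mathbf e_d\}$, the vector $\OUE(v)\in\{0,1\}^d$
of~\cite{wang} has independent coordinates with
\begin{equation}\label{eq:oue}
\EE[\OUE(v)_i]=q+\Big(\frac12-q\Big)v_i=q+\frac{v_i}{2\Upsilon}.
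\end{equation}
Relative to the law of $\OUE(0)$, every output law has a density between
$\frac1{2(1-q)}$ and $\frac1{2q}$. The ratio of these numbers is $e^\epsilon$, so
the encoding is $\epsilon$-LDP. This remains true when $v$ is a randomized
function of the trajectory.

\section{Private contextual bandits}

In this section $H=1$, and we drop the index $h$.

\subsection{Lower bound}

\begin{theorem}\label{thm:lb}
For every algorithm and every sequentially interactive $\epsilon$-LDP mechanism,
some instance with Bernoulli rewards has $\Rcal\ge\frac1{32}\min(K,\Psi)$.
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:lb})]
Raise by $\Delta$ the mean reward of a pair $(s,j)$ that occurs with probability
$w\le1/S$. Let $f$ be the message density produced by this pair with a fair
reward. The overall message density changes by at most $2w\Delta f/\Upsilon$. It
is at least $wf/2$ because the pair occurs, and at least $qf$ because the channel
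is private. So one message contributes at most $8w\Delta^2/(\Upsilon^2D)$ to the
divergence, and Pinsker's inequality concludes.
\end{proof}

The two regimes of the rate correspond to the two lower bounds on the density.

\subsection{Upper bound}

We run exponential weights on losses at each state, with
$\eta=\sqrt{S\log A/(AKD)}$.

\paragraph{Algorithm 1} In episode $k$:
\begin{enumerate}
\item For each $s$, the decision-maker draws an action $\pi^k(s)$ from
$\Pi^k(a\mid s)\propto\exp\big(-\eta\sum_{i<k}\hat\ell^i(s,a)\big)$.
\item The user plays $\pi^k$, draws $B^k\sim\Bcal(R^k)$, and releases
$M^k=\OUE\big((1-B^k)\mathbf e_{s^k}\big)$.
\item The decision-maker sets
$\hat\ell^k(s,a)=M^k(s)\ind{\pi^k(s)=a}/\Pi^k(a\mid s)$.
\end{enumerate}

\begin{theorem}\label{thm:ub}
On every instance, Algorithm 1 has $\Rcal\le\min\big(K,4\Psi\sqrt{\log A}\big)$.
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:ub})]
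The bit $M^k(s)$ is the loss of an ordinary $A$-armed bandit. The regrets of
these $S$ bandits add up to $\Rcal/(2\Upsilon)$, and their mean losses add up to
at most $3D/2$ per episode.
\end{proof}

\begin{remark}\label{rem:log}
A different choice of $\Pi^k$ gives $\Rcal\le7\Psi$ (Appendix~\ref{app:log}). The
minimax regret for $H=1$ is therefore $\min(K,\Psi)$ up to absolute constants.
\end{remark}

\section{Private Tabular Reinforcement Learning}

\subsection{Lower bound}

\begin{corollary}\label{cor:lb}
Let $S\ge4$ and $H\ge2$. For every algorithm and every sequentially interactive
$\epsilon$-LDP mechanism, some instance has $\Rcal\ge\frac H{128}\min(K,\Psi)$.
\end{corollary}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:cor})]
As in~\cite{richard}, two absorbing states repeat the reward of a bandit $H-1$
times.
\end{proof}

\subsection{Upper bound}

Call a pair $o=(b,s')\in\{0,1\}\times[S]$, made of a binarized reward and a next
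state, an \emph{outcome}. There are $2S$ outcomes, and their law at $(s,a)$ is
$p(\cdot\mid s,a)=\Bcal(r(s,a))\otimes P(\cdot\mid s,a)$. Put
$L=\log(4S^2AK^2)$.

\paragraph{Algorithm 2}
User $k$ follows a deterministic policy $\pi^k$. The user draws $J^k$ uniformly
from $[H]$, independently of the trajectory, draws $B^k\sim\Bcal(R^k_{J^k})$, and
forms the outcome $o^k=(B^k,s^k_{J^k+1})$. The user releases $J^k$ and
\[
M^k=\OUE\big(\mathbf e_{(s^k_{J^k},\,o^k)}\big).
\]
This is one fixed channel, and it is $\epsilon$-LDP because it is so for each
value of $J^k$.

After $k\ge0$ episodes, the decision-maker computes the following for each
$(s,a)$, which we omit from the notation:
\[
\xi^i=\ind{\pi^i_{J^i}(s)=a},\qquad
T^k=\sum_{i\le k}\xi^i,\qquad
Y^k(o)=2\Upsilon\sum_{i\le k}\xi^i\big(M^i(s,o)-q\big),\qquad
\beta^k=\Upsilon\sqrt{2LT^k},
\]
\begin{equation}\label{eq:model}
\hat p^k(o)=\frac{(Y^k(o)-\beta^k)_+}{1+4S\beta^k+\sum_{o'}(Y^k(o')-\beta^k)_+},
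\qquad u^k=1-\sum_o\hat p^k(o).
\end{equation}
In the \emph{estimated MDP}, playing $a$ at $s$ gives the outcome $o$ with
probability $\hat p^k(o\mid s,a)$. With the remaining probability $u^k(s,a)$ the
episode is \emph{interrupted}: this step and all later steps pay $1$. The next
policy $\pi^{k+1}$ is a deterministic policy that is optimal in the estimated MDP
from every state. Ordinary dynamic programming finds one.

\begin{theorem}\label{thm:rl}
For all $S,H\ge1$ and every instance, Algorithm 2 has
\[
\Rcal\le H^2\log(eK)\Big(4S^2\Upsilon\sqrt{2AKL}+SA\Big)+H
=\tilde O\big(H^2S^2\Upsilon\sqrt{AK}+H^2SA\big).
\]
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:rl})]
Let $N^k(s,a)$ count the episodes up to $k$ whose sampled step was at $(s,a)$.
Hoeffding's lemma gives $|Y^k(o)-N^kp(o)|\le\beta^k$ with high probability. Then
$\hat p^k\le p$ and $u^k\le(1+4S\beta^k)/(1+N^k)$. Because $\hat p^k\le p$, the
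regret of the next episode is at most $H$ times the probability of an
interruption. This is at most $H^2$ times the mean of $u^k$ at the sampled step,
and summing over episodes gives a harmonic series.
\end{proof}

The bound of~\cite[Theorem~3]{richard} is
$\tilde O(H^2S^2\Upsilon\sqrt{AK}+H^2S^2A\Upsilon)$. Theorem~\ref{thm:rl} has the
same leading term and a smaller second term. Since the upper bounds
of~\cite{richard} are stated for two particular algorithms, we also cover those
algorithms (Appendix~\ref{app:orig}).

\begin{proposition}\label{prop:orig}
With the parameters chosen in~\cite{richard}, Exp3-OUE has
$\Rcal\le\min(K,7\Psi\sqrt{\log A})$ for $H=1$, and UCBVI-OUE has
\[
\Rcal\le H^2\log(eK)\Big(20S^2\Upsilon\big(\sqrt{20AKL'}+4AL'\big)+SA\Big)+2H,
\qquad L'=\log(144S^2AK^3).
\]
\end{proposition}

\section{Conclusion and future work}

The bounds of~\cite{richard} follow from elementary arguments, and for $H=1$ the
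rate is exact up to constants. We have not narrowed the gap for $H>1$. In view
of~\cite{yang}, a natural next target is the factor $S^2$ in
Theorem~\ref{thm:rl}. One of its two factors $S$ comes from the term $4S\beta^k$
in~\eqref{eq:model}, which pays separately for the noise on each outcome.

\appendix

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

Let $\Delta=\frac18\min(1,\Psi/K)$. For $\phi\in\{0,1,\dots,A\}^S$, consider the
instance with uniform contexts, a fixed terminal state, and Bernoulli rewards of
mean $\frac12+\Delta\ind{a=\phi(s)}$. Put $x_{s,j}=\frac1K\sum_k\pi^k(j\mid s)$,
so that $\sum_{j\in[A]}x_{s,j}=1$. For $\phi\in[A]^S$ the regret is
\begin{equation}\label{eq:regphi}
\Rcal_\phi=\frac{\Delta K}S\sum_s\big(1-\EE_\phi\,x_{s,\phi(s)}\big).
\end{equation}
Fix $s$ and the values of $\phi$ at the other states. Let $\PP_j$ be the law of
the final history when $\phi(s)=j$.

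\paragraph{One message}
Fix $j\in[A]$ and a history before episode $k$. This fixes the channel and
$w=\pi^k(j\mid s)/S$. By privacy, the output laws of the channel are mutually
absolutely continuous, and we take densities with respect to one of them. Let
$f_b$ be the density on input $(s,j,b)$, and let $f=(f_0+f_1)/2$. Let $m_0$ and
$m_j$ be the conditional densities of $M^k$ under $\PP_0$ and $\PP_j$. Since
$e^{-\epsilon}\le f_1/f_0\le e^\epsilon$,
\[
|m_j-m_0|=w\Delta|f_1-f_0|\le2w\Delta f/\Upsilon .
\]
The density $m_j$ is a mixture in which $f_0$ and $f_1$ each have weight at least
$w/4$. By privacy, every component of the mixture is at least
$e^{-\epsilon}f\ge qf$. As $Sw\le1$, we get $m_j\ge\max(w/2,q)f\ge wDf/2$. Hence
\[
\KL(m_0\|m_j)\le\int\frac{(m_0-m_j)^2}{m_j}\le\frac{8w\Delta^2}{\Upsilon^2D}.
\]

\paragraph{All messages}
The weights $w$ sum to $1/S$ over $j$, so the chain rule gives
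\[
\frac1A\sum_{j\in[A]}\KL(\PP_0\|\PP_j)\le\frac{8K\Delta^2}{\Upsilon^2SAD}
=8\Big(\frac{\Delta K}\Psi\Big)^2\le\frac18 .
\]
By the inequalities of Pinsker and Jensen,
\[
\frac1A\sum_{j\in[A]}\EE_j\,x_{s,j}
\le\frac1A\sum_{j\in[A]}\Big(\EE_0\,x_{s,j}+\sqrt{\tfrac12\KL(\PP_0\|\PP_j)}\Big)
\le\frac1A+\frac14\le\frac34 .
\]
The average of~\eqref{eq:regphi} over $\phi\in[A]^S$ is therefore at least
$\Delta K/4=\min(K,\Psi)/32$. \qed

\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

Let $\mu^k(s,a)=q+\rho^k(s)(1-r(s,a))/(2\Upsilon)$. By~\eqref{eq:oue}, given the
earlier episodes and $\pi^k$, the bit $M^k(s)$ has mean $\mu^k(s,\pi^k(s))$.
Writing $\EE_k$ for expectation given the earlier episodes, we have
\begin{equation}\label{eq:moments}
\EE_k\,\hat\ell^k(s,a)=\Pi^k(a\mid s)\,\EE_k\big[\hat\ell^k(s,a)^2\big]=\mu^k(s,a),
\qquad
\sum_s\max_a\mu^k(s,a)\le Sq+\tfrac12\le\tfrac32D .
\end{equation}
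Let $a^*(s)$ maximize $r(s,\cdot)$, and put
$G_s=\sum_k\big(\sum_a\Pi^k(a\mid s)\hat\ell^k(s,a)-\hat\ell^k(s,a^*(s))\big)$.
The offset $q$ cancels in expectation, so $\Rcal=2\Upsilon\sum_s\EE G_s$.

Fix $s$ and omit it. Let $W_k=\sum_a\exp(-\eta\sum_{i\le k}\hat\ell^i(a))$. From
$e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\log y\le y-1$,
\[
\log\frac{W_k}{W_{k-1}}\le-\eta\sum_a\Pi^k(a)\hat\ell^k(a)
+\frac{\eta^2}2\sum_a\Pi^k(a)\hat\ell^k(a)^2 .
\]
Sum over $k$, using $W_0=A$ and $\log W_K\ge-\eta\sum_k\hat\ell^k(a^*)$. This
gives $G_s\le\frac{\log A}\eta+\frac\eta2\sum_{k,a}\Pi^k(a)\hat\ell^k(a)^2$.
By~\eqref{eq:moments},
\[
\Rcal\le2\Upsilon\Big(\frac{S\log A}\eta+\frac34\eta AKD\Big)
=\frac72\Psi\sqrt{\log A}.
\]
Finally, $\Rcal\le K$ because rewards lie in $[0,1]$. \qed

\section{Proof of Corollary~\ref{cor:lb}}\label{app:cor}

Take a Bernoulli bandit with $S-2$ contexts and means $\tilde r$. Add two
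absorbing states that pay $1$ and $0$ per step. Playing $a$ at a context $s$ now
pays $0$, and leads to the first absorbing state with probability $\tilde r(s,a)$
and to the second otherwise. The regret of a policy in this MDP is $H-1$ times
the bandit regret of its first step.

A trajectory can be simulated from $\pi^k$ and a bandit observation $(s,a,b)$,
without knowing $\tilde r$. Privatizing the simulated trajectory is an
$\epsilon$-LDP channel on $(s,a,b)$ that depends only on the history. So
Theorem~\ref{thm:lb} applies with $S-2$ contexts. Replacing $S$ by $S-2\ge S/2$
at most halves $\Psi$, and $H-1\ge H/2$. \qed

\section{Proof of Theorem~\ref{thm:rl}}\label{app:rl}

Let $X^i=(s^i_{J^i},a^i_{J^i})$ be the pair sampled in episode $i$, and let
$N^k(s,a)=\sum_{i\le k}\ind{X^i=(s,a)}$. For $0\le k<K$, let $\Ecal^k$ be the
event that
\begin{equation}\label{eq:good}
|Y^k(o)-N^kp(o)|\le\beta^k\qquad\text{for all }(s,a)\text{ and all }o .
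\end{equation}

\paragraph{Step 1: $\Ecal^k$ fails with probability at most $1/K$}
Fix $s,a,o$. Since $\ind{X^i=(s,a)}=\xi^i\ind{s^i_{J^i}=s}$,
\[
Z:=\frac{Y^k(o)-N^kp(o)}\Upsilon
=\sum_{i\le k}2\xi^i\Big(M^i(s,o)-q-\frac{\ind{s^i_{J^i}=s}\,p(o)}{2\Upsilon}\Big).
\]
Condition on the episodes before $i$, on $J^i$ and on $s^i_{J^i}$. This
determines $\xi^i$. By the Markov property and~\eqref{eq:oue}, the $i$th term is
centered, and it lies in an interval of length $2\xi^i$. Hoeffding's lemma says
that a centered variable $U$ in an interval of length $c$ has
$\EE e^{\lambda U}\le e^{\lambda^2c^2/8}$. Applied term by term, it gives
$\EE\exp(\lambda Z-\lambda^2T^k/2)\le1$ for all real $\lambda$. For $t\in[K]$,
Markov's inequality with $\lambda=\pm\sqrt{2L/t}$ yields
\[
\PP\big(T^k=t,\ |Z|>\sqrt{2Lt}\big)\le2e^{-L}.
\]
If $T^k=0$ then $Z=0$. A union bound over $t,s,a,o$ gives $4S^2AKe^{-L}=1/K$.

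\paragraph{Step 2: the estimated MDP is the true MDP, interrupted}
Fix the first $k$ episodes and assume $\Ecal^k$. Then
$N^kp(o)-2\beta^k\le(Y^k(o)-\beta^k)_+\le N^kp(o)$. Summing the left inequality
over the $2S$ outcomes shows that the denominator in~\eqref{eq:model} is at least
$1+N^k$. Hence
\[
\hat p^k\le p\qquad\text{and}\qquad u^k\le\frac{1+4S\beta^k}{1+N^k}.
\]
Run any policy $\pi$ in the true MDP with binarized rewards. When the outcome $o$
occurs at $(s,a)$, mark that step with probability
$1-\hat p^k(o\mid s,a)/p(o\mid s,a)$. From the first marked step on, replace all
rewards by $1$. A step at $(s,a)$ is unmarked with outcome $o$ with probability
$\hat p^k(o\mid s,a)$, and is marked with probability $u^k(s,a)$. So the modified
rewards are those of $\pi$ in the estimated MDP. Call their expected sum
$\hat V^\pi$. The modification adds between $0$ and $H$ to the total reward, and
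adds nothing if no step is marked. Thus, from any initial state,
\[
0\le\hat V^\pi-V^\pi\le H\sum_{h=1}^H\EE^\pi u^k(s_h,a_h).
\]
The left inequality and the choice of $\pi^{k+1}$ give
$V^*\le\max_\pi\hat V^\pi=\hat V^{\pi^{k+1}}$. Apply the right inequality to
$\pi^{k+1}$ and recall that $J^{k+1}$ is uniform. The conditional regret of
episode $k+1$ is then at most $H^2$ times the conditional mean of $u^k(X^{k+1})$.

\paragraph{Step 3: summation}
An episode costs at most $H$, so the failures in Step 1 cost at most $H$ in
total. Since $\beta^k\le\beta^K$,
\begin{equation}\label{eq:sum}
\Rcal-H\le H^2\,\EE\sum_{k=1}^K\frac{1+4S\beta^K(X^k)}{1+N^{k-1}(X^k)}
\le H^2\log(eK)\;\EE\sum_{s,a}\big(1+4S\beta^K(s,a)\big).
\end{equation}
The second inequality holds because the denominators along the episodes with
$X^k=(s,a)$ are $1,2,3,\dots$. For each $s$ we have $\sum_aT^K(s,a)=K$, so
$\sum_a\beta^K(s,a)\le\Upsilon\sqrt{2AKL}$ by Cauchy--Schwarz. \qed

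\section{Proof of Proposition~\ref{prop:orig}}\label{app:orig}

This appendix and the next are not needed for the four bounds proved above.

\paragraph{Exp3-OUE}
Here $M^k=\OUE(B^k\mathbf e_{s^k})$. Each state $s$ runs the Exp3 algorithm
of~\cite{auer} on the rewards $M^k(s)$, with exploration rate $\gamma=A\eta$,
where
\[
\eta=\min\Big(\frac1{2A},\sqrt{\frac{S\log A}{2(e-1)AKv}}\Big),\qquad
v=Sq+\frac1{2\Upsilon}\in\Big[\frac12,\frac{3D}2\Big].
\]
If $\eta=1/(2A)$, then $K\le4SA\log A$, so $\Rcal\le K\le2\Psi\sqrt{\log A}$.
Otherwise we use~\cite[Theorem~3.1]{auer}: on any table of rewards in $[0,1]$,
the expected gain of Exp3 is at least $(1-(e-1)\gamma)G_{\max}-A\log A/\gamma$,
where $G_{\max}$ is the gain of the best arm. Since $\gamma\le1/2$, we may
replace $G_{\max}$ by the gain of $a^*(s)$. In law, state $s$ faces a table of
independent bits with means $q+\rho^k(s)r(s,a)/(2\Upsilon)$. Averaging over the
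table and summing over $s$,
\[
\Rcal\le2\Upsilon\Big((e-1)\eta AKv+\frac{S\log A}\eta\Big)
=3\Upsilon\sqrt{2(e-1)SAKv\log A}\le7\Psi\sqrt{\log A}.
\]

\paragraph{UCBVI-OUE}
This algorithm uses the same statistics $J^k,M^k$ as Algorithm 2. We describe it
with its counts divided by $H$, and with the value $\delta=1/(3K)$ chosen
in~\cite{richard}. After episode $k$, and for each $(s,a)$, set
\[
\bar T=\frac1H\sum_{i\le k,\,h\le H}\ind{\pi^i_h(s)=a},\qquad
\alpha=\Upsilon\big(\sqrt{20\bar TL'}+4L'\big),\qquad
n=\max\Big(\frac1H,\sum_o(Y(o)-\alpha)\Big).
\]
The confidence set consists of the means $g\in[0,1]$ and laws $\nu$ on $[S]$ with
\[
\Big|ng-\sum_{s'}Y(1,s')\Big|\le7S\alpha,\qquad
\Big\|n\nu-\sum_bY(b,\cdot)\Big\|_1\le8S\alpha .
\]
Dynamic programming maximizes the value jointly over the policy and over a member
of this set at each $(h,s,a)$. The maximizing policy is $\pi^{k+1}$. The policy
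is arbitrary when $k=0$ or some set is empty.

Step 1 of Appendix~\ref{app:rl} holds for any adaptive choice of deterministic
policies. Also, $\bar T$ is the sum of the conditional means of the bits $\xi^i$,
and a bit $\xi$ of mean $m$ has $\EE e^\xi\le e^{2m}$. So
$\EE e^{T-2\bar T}\le1$. With probability at least $1-2/K$, we therefore have
both~\eqref{eq:good} and $T\le2\bar T+L'$ for all $(s,a)$. In that case
$\beta\le\alpha$, and since $\alpha\ge1$,
\[
\|Y-Np\|_1\le2S\alpha,\qquad|n-N|\le4S\alpha .
\]
Thus $\|np-Y\|_1\le6S\alpha$, and the true parameters lie in the confidence set.
By the triangle inequality, every member $(g,\nu)$ satisfies
$N|g-r|\le13S\alpha$ and $N\|\nu-P\|_1\le14S\alpha$. The total variation distance
$d$ between $\Bcal(g)\otimes\nu$ and $p$ then satisfies $Nd\le20S\alpha$. As
$d\le1$, we get $d\le(1+20S\alpha)/(1+N)$.

The value of $\pi^{k+1}$ in the maximizing model is at least $V^*$, because the
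true model is feasible. Couple the outcomes of the two models maximally until
they first differ. The conditional regret of episode $k+1$ is then at most $H^2$
times the conditional mean of $(1+20S\alpha)/(1+N)$ at $X^{k+1}$. This bound is
trivial for $k=0$. So~\eqref{eq:sum} holds with $\Rcal-2H$ on the left and
$20S\alpha^K$ in place of $4S\beta^K$. Finally, $\sum_a\bar T^K(s,a)=K$ gives
$\sum_a\alpha^K(s,a)\le\Upsilon(\sqrt{20AKL'}+4AL')$. \qed

\section{Proof of Remark~\ref{rem:log}}\label{app:log}

In Algorithm 1, take $\eta=\sqrt{S/(KD)}$. At each state, which we omit, let
$\Pi^k$ minimize
\[
F_k(y)=\eta\sum_{i<k}\langle y,\hat\ell^i\rangle-2\sum_a\sqrt{y_a}
\]
over probability vectors. The minimizer $z=\Pi^k$ has positive entries. The
first-order condition gives, for every probability vector $y$,
$F_k(y)-F_k(z)=\sum_a(\sqrt{z_a}-\sqrt{y_a})^2/\sqrt{z_a}$. For $c\ge0$,
\[
c(z_a-y_a)\le2c\sqrt{z_a}\,(\sqrt{z_a}-\sqrt{y_a})
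\le c^2z_a^{3/2}+(\sqrt{z_a}-\sqrt{y_a})^2/\sqrt{z_a}.
\]
Taking $c=\eta\hat\ell^k(a)$ and summing over $a$,
\[
\min F_{k+1}\ge\min F_k+\eta\langle\Pi^k,\hat\ell^k\rangle
-\eta^2\sum_a\Pi^k(a)^{3/2}\hat\ell^k(a)^2 .
\]
We have $\min F_1=-2\sqrt A$ and $\min F_{K+1}\le\eta\sum_k\hat\ell^k(a^*)$. In
the notation of Appendix~\ref{app:ub}, it follows that
$G_s\le2\sqrt A/\eta+\eta\sum_{k,a}\Pi^k(a)^{3/2}\hat\ell^k(a)^2$.
By~\eqref{eq:moments} and $\sum_a\Pi^k(a)^{1/2}\le\sqrt A$, we conclude that
$\Rcal\le2\Upsilon\sqrt A\,\big(2S/\eta+\tfrac32\eta KD\big)=7\Psi$. \qed

\end{document}
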